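\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}

\title{Gain independent finite time stability of tempered\\ fractional systems with time delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear Caputo tempered fractional systems of order $\alpha\in(0,1)$ whose right-hand side $Ay(t)+By(t-\tau)$ is multiplied by $\kappa e^{-\rho t}$, where $\rho>0$ is the tempering parameter. We give a necessary and sufficient condition for one finite time stability bound to hold for all horizons and all gains $\kappa>0$. When $A$ has no eigenvalue on the boundary of Matignon's sector, the condition is that $A$ satisfies Matignon's criterion and $A^{-1}B$ is power bounded. Then, for arbitrary matrices $A$ and $B$, we determine the best horizon independent bound for large $\kappa$, up to a power of $\kappa$. Its logarithm is asymptotic to $c\kappa^{1/\alpha}$, or is asymptotic to $c\ln^2\kappa$, or is $O(\ln\kappa)$, and we identify the constants $c$. The proofs use an explicit similarity between the integral operator of the system and the Riemann--Liouville integral on a bounded interval. Three examples illustrate the results.
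\end{abstract}

\section{Introduction}

Tempered fractional operators describe memory that follows a power law over short times and fades exponentially over long ones \cite{LiDengZhao,Sabzikar}. For a system with memory, the size of the transient often matters as much as the limit, and finite time stability is the notion that measures it. For Caputo systems with delay, finite time stability tests have been derived from Gr\"onwall's inequality \cite{Lazarevic}, from delayed Mittag-Leffler matrices \cite{LiWang} and from fractional Halanay inequalities \cite{Nguyen}, among other methods (see also \cite{DuLu}).

Zitane and Torres \cite{ZT} extended this theory to tempered fractional systems (TFSs), and then to generalized proportional ones \cite{ZT2}. Their systems have a special feature: the right-hand side carries the same exponential factor as the kernel. In the linear case, and with a gain $\kappa>0$ displayed in front of the coefficients, they read
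\[
{}^T\!D_0^{\alpha,\rho}y(t)=\kappa e^{-\rho t}\bigl(Ay(t)+By(t-\tau)\bigr).
\]
The two criteria of \cite{ZT} are sufficient conditions. They bound the amplification of the initial data on $[0,T]$ by quantities that grow like $\exp(c\kappa^{1/\alpha}T)$ and $\exp(c\kappa^{1+1/\alpha}T)$. These quantities do not involve $\rho$, and they depend on $A$ and $B$ only through their norms.

The factor $e^{-\rho t}$ makes the largest amplification $M(\kappa)$ over the whole half-line finite, whatever the matrices are. Here we ask how large $M(\kappa)$ really is, and for which systems it stays bounded as the gain increases. Raising the gain is the same as starting the system earlier, so the second question is that of uniform stability with respect to the initial time.

Theorem~\ref{thm:1} answers the second question for all pairs $(A,B)$. When all eigenvalues of $A$ are nonzero and satisfy Matignon's condition $|\arg\lambda|>\alpha\pi/2$, it also gives the exact order
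\[
M(\kappa)\asymp\max_{0\le k\le \ln\kappa/(\rho\tau)}\|(A^{-1}B)^k\|,\qquad \kappa\ge1 .
\]
Theorem~\ref{thm:2} treats arbitrary pairs. It shows that, as $\kappa\to\infty$,
\[
\ln M(\kappa)=\frac{\alpha\nu_A}{\rho}\,\kappa^{1/\alpha}+O(\ln\kappa)
\quad\text{or}\quad
\ln M(\kappa)=\frac{\sigma}{2\rho\tau}(\ln\kappa-\alpha\ln\ln\kappa)^2+O(\ln\kappa),
\]
according as $A$ has or has not a nonzero eigenvalue with $|\arg\lambda|<\alpha\pi/2$. Here $\nu_A$ is the largest value of $\RE\lambda^{1/\alpha}$ over such eigenvalues, and $\sigma\ge0$ is a rational number that is computed by linear algebra. We know of no earlier necessary condition or matching lower bound for these systems. The answers cannot be found by freezing the gain. The function $M$ may be bounded although all frozen systems with large gain are unstable. It may also grow faster than any power although every frozen system has the characteristic function of the system with $A=B=0$.

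The closest earlier results concern equations of integer order. For the scalar pantograph equation, exponential and power laws were established by Kato and McLeod \cite{Kato}, and laws of type $\exp(c\ln^2x)$ go back at least to de Bruijn \cite{deBruijn}. The role of the eigenvalues of $A^{-1}B$ in matrix pantograph equations is known from \cite{Carr,Iserles,Liu}. Our three regimes are counterparts of these laws. They concern, however, the norm of the solution operator of a nonlocal system, and they allow singular and critical matrices. We also borrow two methods. Similarity of Volterra operators to fractional integration is a classical subject \cite{Kalisch,Malamud}, and we construct our similarity from a quotient of gamma functions, as is done for self-similar Markov semigroups \cite{PatieSavov,PatieZhao}. The number $\sigma$ is a Newton polygon slope in the sense of the theory of $q$-difference equations \cite{Adams,Sauloy}.

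Section~\ref{sec:2} collects the known results that we use. In Section~\ref{sec:3} we represent the solution, construct the similarity, and prove the gain independent criterion (Theorem~\ref{thm:1}), its nonlinear version (Corollary~\ref{cor:1}) and the growth laws (Theorem~\ref{thm:2}). Section~\ref{sec:4} contains the examples and Section~\ref{sec:5} the conclusions.

\section{Preliminaries}
\label{sec:2}

Throughout, $\alpha\in(0,1)$ and $\rho,\tau>0$. We use the maximum norm for vectors and the induced norm for matrices. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on $\alpha,\rho,\tau,A,B$, but never on the gain, the time or a running index. We write $F\asymp F'$ if $cF'\le F\le CF'$.

\begin{definition}[See \cite{LiDengZhao,Sabzikar}]
The Riemann--Liouville integral and the Caputo tempered derivative are
\[
I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-u)^{\alpha-1}f(u)\dd u,
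\qquad
{}^T\!D_0^{\alpha,\rho}f(t)=e^{-\rho t}I^{1-\alpha}\bigl[(e^{\rho\,\cdot}f)'\bigr](t).
\]
\end{definition}

Let $\Sigma=\{\lambda\ne0:|\arg\lambda|<\alpha\pi/2\}$ be Matignon's sector of instability. Its boundary $\partial\Sigma$ contains the origin. Put $\nu(\lambda)=\RE\lambda^{1/\alpha}$ for $\lambda\in\Sigma$ and $\nu(\lambda)=0$ otherwise. The function $\nu$ is locally Lipschitz and positively homogeneous of degree $1/\alpha$. The Mittag-Leffler functions are $E_{\alpha,\gamma}(z)=\sum_{d\ge0}z^d/\Gamma(\alpha d+\gamma)$ and $E_\alpha=E_{\alpha,1}$.

\begin{lemma}[See {\cite[Theorems 1.3--1.6]{Podlubny}}]
\label{lem:ML}
One has $E_\alpha(z)=\alpha^{-1}\exp(z^{1/\alpha})+O(1)$ in $\Sigma$, and
$|E_{\alpha,\alpha}(z)|\le C(1+|z|)^{1/\alpha-1}e^{\nu(z)}$ in $\mathbb C$. If $\vartheta\in(\alpha\pi/2,\pi)$, then $|E_{\alpha,\alpha}(z)|\le C_\vartheta(1+|z|)^{-2}$ for $|\arg z|\ge\vartheta$.
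\end{lemma}

\begin{lemma}[Matignon's theorem \cite{Matignon}]
\label{lem:Mat}
The matrix $E_\alpha(Ax^\alpha)$ is bounded for $x\ge0$ if, and only if, $A$ has no eigenvalue in $\Sigma$ and its eigenvalues on $\partial\Sigma$ are semisimple.
\end{lemma}

We also need two inequalities from complex analysis. The first combines the Bernstein--Walsh inequality with Cauchy's estimates, and the second is the two-constants theorem.

\begin{lemma}[See \cite{Ransford}]
\label{lem:pot}
(a) The coefficients of a polynomial $P$ of degree at most $D$ are bounded by $e^{CD}\max_{[0,1]}|P|$, with an absolute constant $C$.

(b) Let $\Delta$ be an open disc, $E\subset\Delta$ a nondegenerate closed segment and $E'\subset\Delta$ a compact set. There is $\theta\in(0,1)$ such that every holomorphic function with $|F|\le m_2$ on $\Delta$ and $|F|\le m_1\le m_2$ on $E$ satisfies $|F|\le m_1^\theta m_2^{1-\theta}$ on $E'$.
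\end{lemma}

\section{Main Results}
\label{sec:3}

We consider the nonhomogeneous TFS
\begin{equation}
\label{sys:f}
\begin{cases}
{}^T\!D_0^{\alpha,\rho}y(t)=\kappa e^{-\rho t}\bigl(Ay(t)+By(t-\tau)+f(t,y(t),y(t-\tau))\bigr), & t\ge0,\\
y(t)=\omega(t), & t\in[-\tau,0],
\end{cases}
\end{equation}
and the homogeneous TFS
\begin{equation}
\label{sys}
\begin{cases}
{}^T\!D_0^{\alpha,\rho}y(t)=\kappa e^{-\rho t}\bigl(Ay(t)+By(t-\tau)\bigr), & t\ge0,\\
y(t)=\omega(t), & t\in[-\tau,0].
\end{cases}
\end{equation}
Here $A$ and $B$ are real $n\times n$ matrices, and $\omega$ is continuous, with supremum norm $\|\omega\|_C$. The function $f$ is continuous, $f(t,0,0)=0$, and
$\|f(t,y,z)-f(t,\tilde y,\tilde z)\|\le L_f(\|y-\tilde y\|+\|z-\tilde z\|)$. As in \cite{ZT}, the solution is the unique continuous solution of
\begin{equation}
\label{mild}
y(t)=e^{-\rho t}\omega(0)+\kappa e^{-\rho t}I^\alpha\bigl[Ay+By(\cdot-\tau)+f(\cdot,y,y(\cdot-\tau))\bigr](t),\qquad t\ge0 .
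\end{equation}

\begin{definition}
System \eqref{sys} is finite time stable with respect to $\{\xi,\varepsilon,[0,T]\}$ if $\|\omega\|_C<\xi$ implies $\|y(t)\|<\varepsilon$ on $[0,T]$. It is \emph{gain independently finite time stable} if some pair $\xi,\varepsilon>0$ has this property for all $T>0$ and all $\kappa>0$. Its \emph{overshoot} is
\[
M(\kappa)=\sup\{\|y(t)\|:\ t\ge0,\ \|\omega\|_C\le1\}\ge1 .
\]
\end{definition}

By linearity, the pair $\xi,\varepsilon$ works for all $T$ exactly when $M(\kappa)\le\varepsilon/\xi$. Gain independent finite time stability therefore means that $M$ is bounded.

\begin{remark}
Take $\kappa=1$ and start the system, together with its memory, at a time $t_0\in\mathbb R$. A translation of time gives \eqref{sys} with $\kappa=e^{-\rho t_0}$. Hence $M$ is bounded exactly when the homogeneous system of \cite{ZT} is stable uniformly in $t_0\in\mathbb R$.
\end{remark}

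Let $q=e^{-\rho\tau}$. Our results are expressed through the rational matrix functions
\begin{equation}
\label{gpF}
\begin{gathered}
G(\mu)=(\mu I-A)^{-1}B,\qquad g(w)=G(1/w)=w(I-wA)^{-1}B,\\
p_k(w)=g(q^{k-1}w)\cdots g(qw)g(w),\qquad F_k(w)=p_k(qw)(I-wA)^{-1},
\end{gathered}
\end{equation}
with $p_0=I$. They satisfy $p_{j+k}(w)=p_j(q^kw)p_k(w)$ and $p_{k+1}(w)=wF_k(w)B$.

The change of time $t\mapsto\rho t$ replaces $(\rho,\tau,\kappa)$ by $(1,\rho\tau,\kappa\rho^{-\alpha})$ and preserves $q$. \emph{In all lemmas and proofs of this section we therefore take $\rho=1$.}

For $\delta\in\{0,\frac12\}$, let $X_\delta$ be the space of measurable $\mathbb C^n$-valued functions on $[0,\infty)$ with finite norm $\|f\|_\delta=\operatorname{ess\,sup}e^{\delta t}\|f(t)\|$. We write $\|\cdot\|_{[0,T]}$ for the norm of $L^\infty(0,T)$, where $T=\infty$ is allowed. The same symbols denote the induced norms of causal operators. Functions are extended by zero to negative times. Put $e_0(t)=e^{-t}$ and
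\[
Jf(t)=e^{-t}I^\alpha f(t),\qquad Sf(t)=f(t-\tau).
\]
By induction,
\begin{equation}
\label{Jd}
J^df(t)=\int_0^t\gamma_d(t-u)e^{-du}f(u)\dd u,
\end{equation}
where $\gamma_d$ is the convolution of the functions $e^{-jt}t^{\alpha-1}/\Gamma(\alpha)$, $j=1,\dots,d$. Hence $\|J^d\|_0\le\|\gamma_d\|_{L^1}=(d!)^{-\alpha}$. Since $J$ maps $X_0$ boundedly into $X_{1/2}$, it is quasinilpotent on both spaces. So $\phi(J)$ is defined, by the Taylor series, for every matrix function $\phi$ that is holomorphic at $0$. The exponential factor in the system gives the identity $JS=qSJ$, and therefore
\begin{equation}
\label{qcomm}
\phi(J)S=S\phi(qJ).
\end{equation}

\begin{lemma}
\label{lem:rep}
Let $v=\omega(0)$, let $h(t)=\omega(t-\tau)$ on $[0,\tau)$ and $h=0$ elsewhere, and put $y_0=(I-\kappa JA)^{-1}e_0v$. The solution of \eqref{sys} is given by the locally finite sums
\begin{equation}
\label{rep}
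y=\sum_{k\ge0}S^kF_k(\kappa J)(e_0v+\kappa JBh)
=y_0+\sum_{k\ge1}S^{k-1}p_k(\kappa J)(h+Sy_0).
\end{equation}
Moreover, $M(\kappa)$ is within a factor $2$ of the supremum of $\|y\|_0$ over all $v\in\mathbb C^n$ and $h\in L^\infty(0,\tau;\mathbb C^n)$ of norm at most one.
\end{lemma}

\begin{proof}
Equation \eqref{mild} with $f=0$ is equivalent to
$y=(I-\kappa JA)^{-1}(e_0v+\kappa JBh)+g(\kappa J)Sy$. By \eqref{qcomm}, $(g(\kappa J)S)^k=S^kp_k(q\kappa J)$, and iteration gives \eqref{rep}. For the last claim, take real and imaginary parts. A real $h$ of norm at most one is an almost everywhere limit of continuous functions $h_j$ of norm at most one with $h_j(\tau)=v$. Then $Jh_j\to Jh$ uniformly by H\"older's inequality, so the solutions converge locally uniformly.
\end{proof}

We shall use the following form of the partial fraction expansion. Let $\phi$ be rational and holomorphic at $0$, with polynomial part $\pi$. Let the contour $\mathcal L$ wind once around each pole of $\phi$, and not around $0$. For $w$ outside $\mathcal L$,
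\begin{equation}
\label{pf}
\phi(w)=\pi(w)-\frac1{2\pi i}\int_{\mathcal L}\phi(z)\Bigl(1-\frac wz\Bigr)^{-1}\frac{\mathrm dz}{z}.
\end{equation}
Comparing Taylor series, we see that \eqref{pf} also holds with $w$ replaced by $\kappa J$.

\subsection{Reduction to the Riemann--Liouville integral}

Put
\[
\beta=\frac{1+\alpha}{2\alpha}>1,\qquad \ell(t)=\alpha(1-e^{-t/\alpha}),\qquad
\mathcal U\varphi(t)=e^{-\beta t}\varphi(\ell(t)).
\]
The function $\ell$ maps $[0,\infty)$ onto $[0,\alpha)$. The next lemma shows that $J$ is similar to the operator $I^\alpha$ on this bounded interval.

\begin{lemma}
\label{lem:sim}
There are mutually inverse operators $W^{\pm1}f=c_\pm f+\varpi_\pm*f$, with $c_\pm\ne0$ and with continuous kernels satisfying $|\varpi_\pm(t)|\le Ce^{-3t/4}$, such that
\[
J=WJ_0W^{-1},\qquad\text{where }J_0=\mathcal UI^\alpha\mathcal U^{-1}.
\]
\end{lemma}

\begin{proof}
Since $\ell(t)-\ell(u)=e^{-u/\alpha}\ell(t-u)$, one has $J_0f=\gamma_0*(e_0f)$ with $\gamma_0(t)=e^{-\beta t}\ell(t)^{\alpha-1}/\Gamma(\alpha)$. Also $Jf=\gamma_1*(e_0f)$. The Laplace transforms of the two kernels are
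\[
\widehat\gamma_0(s)=\frac{\alpha^\alpha\,\Gamma(\alpha s+\alpha\beta)}{\Gamma(\alpha s+\alpha\beta+\alpha)},
\qquad \widehat\gamma_1(s)=(s+1)^{-\alpha}.
\]
The function
\[
\widehat W(s)=\frac{\alpha^{\alpha s}\,\Gamma(s+1)^\alpha}{\Gamma(\alpha s+\alpha\beta)}
\]
is holomorphic and has no zeros for $\RE s>-1$. Because $\alpha\beta=(1+\alpha)/2$, the unbounded terms of Stirling's series cancel in $\ln\widehat W$. Thus
\[
\widehat W(s)^{\pm1}=c_\pm+\frac{c'_\pm}{s+1}+O(|s+1|^{-2}),\qquad \RE s\ge-\tfrac34,
\]
with $c_\pm\ne0$. Inverting the remainder along $\RE s=-3/4$, we obtain operators $W^{\pm1}$ of the stated form with symbols $\widehat W^{\pm1}$. Finally, $\widehat\gamma_1(s)\widehat W(s+1)=\widehat W(s)\widehat\gamma_0(s)$, which is the Laplace transform of the identity $JW=WJ_0$.
\end{proof}

\begin{remark}
The operator $W$ commutes with $S$, and $\mathcal U^{-1}S\mathcal U$ is a multiple of the substitution $x\mapsto\alpha-e^{\tau/\alpha}(\alpha-x)$. So \eqref{sys} is equivalent to a fractional equation with constant coefficients and a rescaled argument. This explains the analogy with the pantograph equation.
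\end{remark}

For $\phi(w)=\sum_{d\ge1}c_dw^d$ holomorphic at $0$, let $\check\phi(x)=\sum_{d\ge1}c_dx^{\alpha d-1}/\Gamma(\alpha d)$. This is the convolution kernel of $\phi(I^\alpha)$, and its Laplace transform is $\phi(s^{-\alpha})$ for large $s$.

\begin{lemma}
\label{lem:est}
The following statements hold.
\begin{itemize}
\item[(a)] $\|\phi(J)\|_\delta\le C\int_0^\alpha\|\check\phi\|\dd x$ and $\|\phi(J)\|_{[0,T]}\le C\int_0^{\ell(T)}\|\check\phi\|\dd x$. Conversely, $\int_0^{\ell(T)}\|\check\phi\|\dd x\le C_T\|\phi(J)\|_{[0,T]}$ if $T<\infty$.
\item[(b)] $\|(I-\lambda J)^{-1}\|_{[0,T]}\le C(1+|\lambda|)^{1/\alpha}e^{\ell(T)\nu(\lambda)}$ for all $\lambda\in\mathbb C$, and $\|(I-\lambda J)^{-1}\|_\delta\le C_\vartheta$ for $|\arg\lambda|\ge\vartheta>\alpha\pi/2$.
\item[(c)] $\|p_k(\kappa J)\|_\delta\le2^{-k}\exp(C\kappa^{1/\alpha})$ for all $k\ge0$ and $\kappa>0$. In particular, $M$ is bounded on bounded sets of gains.
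\item[(d)] There is a function $\Phi$, independent of $\kappa$, with $|\Phi(u)|\le Ce^{(\beta-3/4)u}$ and
\begin{equation}
\label{free}
W^{-1}y_0(t)=e^{-\beta t}\Bigl[c_-E_\alpha\bigl(\kappa A\ell(t)^\alpha\bigr)+\int_0^tE_\alpha\bigl(\kappa A(\ell(t)-\ell(u))^\alpha\bigr)\Phi(u)\dd u\Bigr]v .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) The operators $W^{\pm1}$ are bounded on $X_\delta$, and on $L^\infty(0,T)$ uniformly in $T$. So we may replace $J$ by $J_0$, for which
\[
\phi(J_0)f(t)=\int_0^te^{-\beta(t-u)}\check\phi(\ell(t)-\ell(u))f(u)\ell'(u)\dd u .
\]
The upper bounds follow from $\beta>\delta$. For finite $T$, $\mathcal U$ is an isomorphism from $L^\infty(0,\ell(T))$ onto $L^\infty(0,T)$. On the first space, the norm of a convolution is comparable to the $L^1$ norm of its kernel. This gives the converse.

(b) Apply (a) and Lemma~\ref{lem:ML} to $\phi(w)=\lambda w/(1-\lambda w)$, whose kernel is $\lambda x^{\alpha-1}E_{\alpha,\alpha}(\lambda x^\alpha)$.

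(c) The kernel of $g(\kappa w)$ is $\kappa x^{\alpha-1}E_{\alpha,\alpha}(\kappa Ax^\alpha)B$, so $\|g(\kappa J)\|_\delta\le C\kappa\exp(C\kappa^{1/\alpha})$. With a larger constant, $\|g(\kappa J)\|_\delta\le\frac12\exp(C\kappa^{1/\alpha})$ for all $\kappa>0$. Multiply these bounds for the gains $q^i\kappa$, $0\le i<k$. The claim about $M$ follows from \eqref{rep}.

(d) The function $f_0=W^{-1}e_0=c_-e_0+\varpi_-*e_0$ satisfies $f_0(0)=c_-$ and $f_0'=\varpi_--f_0$. Hence $|f_0|+|f_0'|\le Ce^{-3t/4}$. Put $\varphi=\mathcal U^{-1}f_0$ and $\Phi=(e^{\beta t}f_0)'=(\varphi\circ\ell)'$. Then \eqref{free} is the image under $\mathcal U$ of the identity
\[
(I-\kappa AI^\alpha)^{-1}\varphi(x)=E_\alpha(\kappa Ax^\alpha)\varphi(0)+\int_0^xE_\alpha\bigl(\kappa A(x-x')^\alpha\bigr)\varphi'(x')\dd x'.\qedhere
\]
\end{proof}

\subsection{Gain independent criterion}

Consider the following conditions:
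\begin{itemize}
\item[(H1)] $A$ has no eigenvalue in $\Sigma$, and its eigenvalues on $\partial\Sigma$ are semisimple;
\item[(H2)] $G(\mu)=(\mu I-A)^{-1}B$ has no pole in $\overline\Sigma$;
\item[(H3)] the powers of $G_0=G(0)$ are bounded.
\end{itemize}
If $A$ has no eigenvalue in $\overline\Sigma$, then (H1) and (H2) hold and $G_0=-A^{-1}B$.

\begin{theorem}
\label{thm:1}
System \eqref{sys} is gain independently finite time stable if, and only if, (H1), (H2) and (H3) hold. Moreover, under (H1) and (H2) alone,
\begin{equation}
\label{order}
M(\kappa)\asymp\max_{0\le k\le\ln\kappa/(\rho\tau)}\|G_0^k\|,\qquad\kappa\ge1 .
\end{equation}
\end{theorem}

Suppose that $G_0$ has spectral radius $r\ge1$, and that its largest Jordan block with an eigenvalue of modulus $r$ has size $m+1$. Then \eqref{order} reads $M(\kappa)\asymp\kappa^{\ln r/(\rho\tau)}(1+\ln\kappa)^m$. The proof depends on the following comparison between $p_k(\kappa J)$ and $G_0^k$.

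\begin{lemma}
\label{lem:prod}
Assume (H2). Fix $r>0$ and $m\ge0$ such that $\|G_0^k\|\le Cb_k$, where $b_k=r^k(k+1)^m$.
\begin{itemize}
\item[(a)] $\|p_k(\kappa J)\|_\delta\le Cb_k$ for all $k\ge0$ and $\kappa>0$.
\item[(b)] For every scalar $\chi\in C_c^\infty(0,\tau)$ there is a nonincreasing function $\eta$, tending to $0$ at infinity, such that
$\|(p_k(\kappa J)-G_0^k)\chi\mathbf e\|_{1/2}\le b_k\,\eta(q^{k-1}\kappa)$ for all $k\ge1$, $\kappa>0$ and unit vectors $\mathbf e$.
\end{itemize}
\end{lemma}

\begin{proof}
By (H2), there are $\vartheta\in(\alpha\pi/2,\pi)$ and $R>0$ such that $g$ has no pole in
$\mathcal D=\{|\arg w|\le\vartheta\}\cup\{|w|\ge R\}$. One has $\|g(w)\|\le C|w|$ on $\mathcal D$, and $\|g(w)-G_0\|\le C/|w|$ for $|w|\ge R$. Put
\[
P_k(w)=p_k(q^{1-k}w)=g(w)g(w/q)\cdots g(w/q^{k-1}).
\]
We claim that
\begin{equation}
\label{Pk}
\|P_k(w)\|\le Cb_k\min(1,|w|),\qquad w\in\mathcal D,\ k\ge1 .
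\end{equation}
First let $|w|\ge R$. The telescoping identity
\[
P_k(w)=G_0^k+\sum_{j<k}P_j(w)\bigl(g(w/q^j)-G_0\bigr)G_0^{k-1-j}
\]
shows that $a_k=\|P_k(w)\|/b_k$ satisfies $a_k\le C+C\sum_{j<k}(j+1)^mq^ja_j$. By the discrete Gr\"onwall inequality, $a_k\le C$. Now let $w\in\mathcal D$ with $|w|<R$, and let $j\ge1$ be the number of indices $0\le i<k$ with $|w|q^{-i}<R$. Applying the previous case to the last $k-j$ factors, we get
\[
\|P_k(w)\|\le Cb_k\prod_{i<j}\frac{C|w|q^{-i}}{r}\le Cb_k|w|\prod_{i\ge0}\max\Bigl(1,\frac{CRq^i}{r}\Bigr).
\]
The infinite product converges, which proves \eqref{Pk}.

The polynomial part of $P_k$ is $G_0^k$, and its poles lie in the bounded sector $\mathbb C\setminus\mathcal D$. In \eqref{pf}, take for $\mathcal L$ the boundary of this sector, indented at the origin. By Lemma~\ref{lem:est}(b) and $P_k(0)=0$, the indentation can be shrunk to a point. Thus
\[
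p_k(\kappa J)-G_0^k=-\frac1{2\pi i}\int_{\partial\mathcal D}P_k(z)\Bigl(I-\frac{q^{k-1}\kappa}{z}J\Bigr)^{-1}\frac{\mathrm dz}z .
\]
Now \eqref{Pk} and Lemma~\ref{lem:est}(b) give (a). They also give the inequality in (b), with
\[
\eta(x)=C\sup\bigl\{\|(I-\lambda J)^{-1}\chi\|_{1/2}:\ |\lambda|\ge x/R,\ |\arg\lambda|\ge\vartheta\bigr\}.
\]
It remains to show that $\eta\to0$. The function $f=I^{1-\alpha}[(e^t\chi)']$ is bounded and $Jf=\chi$. Its truncation $f_T=f1_{[0,T]}$ belongs to $X_{1/2}$, and $\|\chi-Jf_T\|_{1/2}\le C\sup_{t\ge T}t^\alpha e^{-t/2}$, which tends to $0$ as $T\to\infty$. For fixed $T$,
\[
(I-\lambda J)^{-1}Jf_T=\lambda^{-1}\bigl((I-\lambda J)^{-1}-I\bigr)f_T=O(1/|\lambda|)
\]
in $X_{1/2}$, uniformly for $|\arg\lambda|\ge\vartheta$. Since the resolvents are uniformly bounded there, $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
\emph{Step 1: necessity of (H1) and (H2).} Suppose that $M$ is bounded. For $h=0$ one has $y=y_0$ on $[0,\tau]$, so $W^{-1}y_0$ is bounded there, uniformly in $\kappa$. Fix $x>0$, choose $t$ with $\ell(t)=x\kappa^{-1/\alpha}$, and let $\kappa\to\infty$ in \eqref{free}. The limit is $c_-E_\alpha(Ax^\alpha)v$. Hence $E_\alpha(Ax^\alpha)$ is bounded, and Lemma~\ref{lem:Mat} gives (H1).

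For $v=0$ one has $y=g(\kappa J)h$ on $[0,\tau]$. The kernel of $g(\kappa w)$ is $\kappa^{1/\alpha}\check g(\kappa^{1/\alpha}x)$, so Lemma~\ref{lem:est}(a) yields
\[
\int_0^{\ell(\tau)\kappa^{1/\alpha}}\|\check g(x)\|\dd x\le CM(\kappa).
\]
Therefore $\check g\in L^1(0,\infty)$. Its Laplace transform $G(s^\alpha)$ is then bounded for $\RE s>0$, which is (H2).

\emph{Step 2: upper bound.} Assume (H1) and (H2). By \eqref{free} and Lemma~\ref{lem:Mat}, $\|y_0\|_{1/2}\le C\|v\|$. The second formula in \eqref{rep} gives, for data of norm at most one,
\[
\|y(t)\|\le C+C\sum_{1\le k\le1+t/\tau}e^{-(t-(k-1)\tau)/2}\|p_k(\kappa J)\|_{1/2}\le C\sup_{k\ge0}\|p_k(\kappa J)\|_{1/2}.
\]
If $G_0$ has spectral radius less than one, Lemma~\ref{lem:prod}(a) shows that $M$ is bounded, and \eqref{order} holds. Otherwise $\|G_0^k\|\asymp b_k=r^k(k+1)^m$ for some $r\ge1$ and $m\ge0$. Let $N=\lfloor\ln\kappa/\tau\rfloor$. For $k\le N$, Lemma~\ref{lem:prod}(a) gives $\|p_k(\kappa J)\|_{1/2}\le Cb_N$. For $k>N$, write $p_k(\kappa J)=p_{k-N}(q^N\kappa J)p_N(\kappa J)$. Since $q^N\kappa\le1/q$, the first factor is bounded by Lemma~\ref{lem:est}(c). Hence $M(\kappa)\le Cb_N$.

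\emph{Step 3: lower bound.} We remain in the case $r\ge1$. Fix $\chi\in C_c^\infty(0,\tau)$ with $0\le\chi\le1$ and $\chi(\tau/2)=1$. Given $k\ge1$, take $v=0$ and $h=\chi\mathbf e$, where $\mathbf e$ is a unit vector with $\|G_0^k\mathbf e\|=\|G_0^k\|$. By \eqref{rep} and Lemma~\ref{lem:prod}(b),
\[
\bigl\|y\bigl((k-\tfrac12)\tau\bigr)-G_0^k\mathbf e\bigr\|\le\sum_{j=1}^ke^{-(k-j)\tau/2}b_j\,\eta(q^{j-1}\kappa)\le Cb_k\,\eta(q^{k-1}\kappa).
\]
Take $k=N-k_0$, so that $q^{k-1}\kappa\ge q^{-k_0}$. For a large fixed $k_0$, the right-hand side is at most $\frac12\|G_0^k\|$. Therefore $M(\kappa)\ge cb_N$ whenever $N>k_0$. For $N\le k_0$ this follows from $M\ge1$.

We have proved \eqref{order}. Together with Step~1 and Lemma~\ref{lem:est}(c), it gives the criterion.
\end{proof}

For the nonhomogeneous system we obtain the following result.

\begin{corollary}
\label{cor:1}
The following statements are equivalent.
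\begin{itemize}
\item[(i)] There are $L_0,C>0$ such that the solutions of \eqref{sys:f} satisfy $\|y(t)\|\le C\|\omega\|_C$ for all $t\ge0$, all $\kappa>0$ and all $f$ with $L_f\le L_0$.
\item[(ii)] $A$ has no eigenvalue in $\overline\Sigma$, and the spectral radius of $A^{-1}B$ is less than one.
\end{itemize}
\end{corollary}

\begin{proof}
Assume (i), and let $\epsilon>0$ be small. Theorem~\ref{thm:1} with $f=\epsilon y(t)$ shows that $A+\epsilon I$ has no eigenvalue in $\Sigma$. Hence $A$ has none in $\overline\Sigma$. With $f=\epsilon By(t-\tau)$, it shows that $(1+\epsilon)A^{-1}B$ is power bounded. This proves (ii).

Assume (ii), and put $\tilde f(t)=f(t,y(t),y(t-\tau))$. As in Lemma~\ref{lem:rep}, $y$ differs from the solution of \eqref{sys} by
\[
\sum_{k\ge0}S^kp_k(q\kappa J)\,(I-\kappa JA)^{-1}\kappa J\tilde f .
\]
Lemma~\ref{lem:prod}(a) gives $\|p_k(q\kappa J)\|_0\le Cr^k$ for some $r<1$. The same lemma, for the pair $(A,I)$ and $k=1$, gives $\|(I-\kappa JA)^{-1}\kappa J\|_0\le C$. Thus
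$\|y\|_{[0,T]}\le C\|\omega\|_C+CL_f(2\|y\|_{[0,T]}+\|\omega\|_C)$ for every finite $T$, and (i) follows for small $L_0$.
\end{proof}

\subsection{Growth of the overshoot}

We now allow arbitrary matrices. The degree of a rational matrix function is its order of growth at infinity, with $\deg0=-\infty$. Define
\[
\nu_A=\max\{\nu(\lambda):\lambda\text{ is an eigenvalue of }A\},\qquad
\sigma=\lim_{k\to\infty}\frac{\max(0,\deg p_k)}{k}.
\]
The limit exists by subadditivity. If $A$ is invertible, then $\deg g\le0$ and $\sigma=0$.

\begin{theorem}
\label{thm:2}
Let $A$ and $B$ be any real $n\times n$ matrices. Then $\sigma$ is rational, with denominator at most $n$, and the overshoot of \eqref{sys} behaves as follows as $\kappa\to\infty$.
\begin{itemize}
\item[(a)] If $A$ has an eigenvalue in $\Sigma$, then
\[
\ln M(\kappa)=\frac{\alpha\nu_A}{\rho}\,\kappa^{1/\alpha}+O(\ln\kappa).
\]
\item[(b)] If $A$ has no eigenvalue in $\Sigma$, then
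\[
\ln M(\kappa)=\frac{\sigma}{2\rho\tau}\,(\ln\kappa-\alpha\ln\ln\kappa)^2+O(\ln\kappa).
\]
\end{itemize}
In particular, $M$ has at most polynomial growth if, and only if, $\nu_A=\sigma=0$.
\end{theorem}

We need two more lemmas. The first describes the products $p_k$, and its proof shows how to compute $\sigma$. Put $\Pi_k(w)=\prod_{0\le i<k}|q^iw|^\sigma$.

\begin{lemma}
\label{lem:slope}
The number $\sigma$ is rational, with denominator at most $n$. There is $R\ge2$ such that, whenever $|q^kw|\ge R$,
\begin{equation}
\label{slope}
\|p_k(w)\|\le|w|^C\,\Pi_k(w),\qquad\text{and}\qquad
\|p_k(w)\|\ge w^{-C}\,\Pi_k(w)\quad\text{if }\sigma>0\text{ and }w>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf e$ be a row of the identity matrix and put $f_k=\mathbf ep_k$. There is $l\in\{1,\dots,n\}$ such that $f_0,\dots,f_{l-1}$ are linearly independent over $\mathbb C(w)$ and $f_l=\sum_{j=1}^la_jf_{l-j}$ with rational functions $a_j$. Replacing $w$ by $q^kw$ and multiplying on the right by $p_k(w)$, we get
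\[
f_{k+l}(w)=\sum_{j=1}^la_j(q^kw)f_{k+l-j}(w).
\]
Let $\sigma'$ be the largest of $0$ and the numbers $(\deg a_j)/j$, taken over all $j$ and all $\mathbf e$. We prove \eqref{slope} with $\sigma'$ in place of $\sigma$. Letting $w\to+\infty$ for fixed $k$ then gives $|\max(0,\deg p_k)-\sigma'k|\le C$, so that $\sigma=\sigma'$.

Let $U_k$ be the $l\times n$ matrix with rows $f_{k+j}(w)/\Pi_{k+j}(w)$, $0\le j<l$. Then $U_{k+1}=\mathcal C(q^kw)U_k$, where $\mathcal C(z)$ is the companion matrix with coefficients
\[
a_j(z)\prod_{i=l-j}^{l-1}|q^iz|^{-\sigma'},\qquad j=1,\dots,l .
\]
For a large $R$, these coefficients are bounded in $|z|\ge R$. Also, by linear independence, $U_0$ and one of its right inverses have norm at most $|w|^C$ for $|w|\ge R$. Since $k\le\ln|w|/\tau$, we obtain $\|U_k\|\le C^k|w|^C\le|w|^{C}$. This is the upper bound.

Now let $\sigma'>0$, and choose $\mathbf e$ for which the maximum defining $\sigma'$ is attained. As $z\to+\infty$, $\mathcal C(z)$ tends to a companion matrix $\mathcal C_\infty$ with a nonzero coefficient, which is therefore not nilpotent. Write $\mathbb C^l=V_1\oplus V_2$, where $\mathcal C_\infty$ is invertible on $V_1\ne\{0\}$ and nilpotent on $V_2$. There are $c>0$ and a norm $|x|=\max(|x_1|,|x_2|)$ such that $|\mathcal C_\infty x_1|\ge3c|x_1|$ on $V_1$ and $|\mathcal C_\infty x_2|\le c|x_2|$ on $V_2$. Every matrix within distance $c$ of $\mathcal C_\infty$ maps the cone $|x_2|\le|x_1|$ into itself, and multiplies norms in this cone by at least $2c$. After increasing $R$, we conclude that
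\[
\|\mathcal C(q^{k-1}w)\cdots\mathcal C(w)\|\ge c'(2c)^k\ge w^{-C}\qquad\text{for }q^kw\ge R .
\]
Using the right inverse of $U_0$, we get $\|U_k\|\ge w^{-C}$. Hence $\|p_{k+j}(w)\|\ge w^{-C}\Pi_k(w)$ for some $j<l$. Finally, $p_{k+j}(w)=p_j(q^kw)p_k(w)$ and $\|p_j(q^kw)\|\le w^C$ when $R$ is large. This gives the lower bound.
\end{proof}

The second lemma limits the cancellation between different terms of \eqref{rep}.

\begin{lemma}
\label{lem:cancel}
Fix $\Lambda\ge1$. Let $L\ge1$, and let $\psi_0,\dots,\psi_K$ be matrix polynomials of degree at most $\Lambda L$, without constant terms. For $\psi=\sum_dc_dw^d$ put $|\psi|_L=\sum_d\|c_d\|L^{-\alpha d}$. Let $\mathcal B=\sum_k|\psi_k|_L$, and let $\mathcal N$ be the norm of
\[
\mathcal T=\sum_{k=0}^KS^k\psi_k(J):\ L^\infty(0,\tau)\longrightarrow L^\infty(0,(K+1)\tau),
\]
where inputs are extended by zero. Then $|\psi_K|_L\le e^{CL}\mathcal N^\theta\mathcal B^{1-\theta}$, with $C>0$ and $\theta\in(0,1)$ depending only on $\Lambda,\alpha,\tau,n$.
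\end{lemma}

\begin{proof}
Since $L^d/d!\le e^L$, one has $(d!)^{-\alpha}\le e^{\alpha L}L^{-\alpha d}$. In particular, $\mathcal N\le e^{\alpha L}\mathcal B$. Put $\mathcal N'=\|\psi_K(J)\|_{[0,\tau/2]}$.

\emph{Step 1: $|\psi_K|_L\le e^{CL}\mathcal N'$.} Let $\Theta>1$ and $s\ge\Theta L$. Split the integral $\psi_K(s^{-\alpha})=\int_0^\infty e^{-sx}\check\psi_K(x)\dd x$ at $\ell_0=\ell(\tau/2)$. By Lemma~\ref{lem:est}(a) and the inequality $\int_0^\infty e^{-Lx}\|\check\psi_K\|\dd x\le|\psi_K|_L$,
\[
\|\psi_K(s^{-\alpha})\|\le C\mathcal N'+e^{-(\Theta-1)\ell_0L}|\psi_K|_L .
\]
Lemma~\ref{lem:pot}(a), on the interval $[0,(\Theta L)^{-\alpha}]$, then gives
\[
|\psi_K|_L\le e^{CL}\Theta^{\alpha\Lambda L}\bigl(C\mathcal N'+e^{-(\Theta-1)\ell_0L}|\psi_K|_L\bigr),
\]
with $C$ independent of $\Theta$. For a large fixed $\Theta$, the last term is absorbed by the left-hand side.

\emph{Step 2: a bound for the kernels.} The kernel in \eqref{Jd} is an integral over the standard simplex,
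\[
\gamma_d(z)=\frac{z^{\alpha d-1}}{\Gamma(\alpha)^d}\int_{x_1+\dots+x_d=1}e^{-z\sum_jjx_j}\prod_jx_j^{\alpha-1}\dd x .
\]
So $\gamma_d$ is holomorphic for $\RE z>0$, with $|\gamma_d(z)|\le(|z|/\RE z)^{\alpha d}\gamma_d(\RE z)$. Let $d_0=\lceil1/\alpha\rceil$. The function $\gamma_{d_0}$ is bounded, so $\gamma_d\le\|\gamma_{d_0}\|_\infty(d_0!/d!)^\alpha$ on $(0,\infty)$ for $d\ge d_0$. The finitely many $\gamma_d$ with $d<d_0$ are bounded on $[\tau/8,\infty)$. Consequently,
\begin{equation}
\label{ker}
|\gamma_d(t-u)e^{-du}|\le C^d(d!)^{-\alpha}\le e^{CL}L^{-\alpha d}
\end{equation}
for $t\ge\tau$, $1\le d\le\Lambda L$ and complex $u$ in the disc $\Delta=\{|u|<7\tau/8\}$.

\emph{Step 3: $\mathcal N'\le e^{CL}\mathcal N^\theta\mathcal B^{1-\theta}$.} Fix $t_0\in(0,\tau/2]$. By \eqref{Jd},
\begin{equation}
\label{split}
(\mathcal Th)(K\tau+t_0)=(\psi_K(J)h)(t_0)+\int_0^\tau H(u)h(u)\dd u ,
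\end{equation}
where $H$ is the sum of the kernels of the terms with $k<K$. These kernels are evaluated at the times $t_0+(K-k)\tau\ge\tau$. By \eqref{ker}, $H$ is holomorphic in $\Delta$ and bounded there by $e^{CL}\mathcal B$.

If $h$ is supported in $[\tau/2,\tau]$, the first term on the right of \eqref{split} vanishes. Taking for $h$ indicator functions times constant vectors, we see that the primitive $\int_{\tau/2}^uH$ is bounded by $\mathcal N$ on $[\tau/2,3\tau/4]$. By Lemma~\ref{lem:pot}(b), it is bounded by $e^{CL}\mathcal N^\theta\mathcal B^{1-\theta}$ for $|u|\le3\tau/4$. By Cauchy's estimate, a bound of the same form holds for $H$ on $[0,\tau/2]$.

Now use \eqref{split} with $h$ supported in $[0,\tau/2]$, and take the supremum over $t_0$. This gives $\mathcal N'\le\mathcal N+e^{CL}\mathcal N^\theta\mathcal B^{1-\theta}$. Since $\mathcal N\le e^{\alpha L}\mathcal B$, Step~3 follows. Steps 1 and 3 prove the lemma.
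\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Take $R$ as in Lemma~\ref{lem:slope}, and so large that $R\ge2/|\lambda|$ for every nonzero eigenvalue $\lambda$ of $A$. Fix an integer $a\ge0$ and put
\[
L=\ln\kappa,\qquad w_0=\kappa/L^\alpha,\qquad w_1=q^aw_0,\qquad \Omega=\nu_A\kappa^{1/\alpha},\qquad
\Pi(w)=\prod_{i\ge0}\max(1,|q^iw|)^\sigma .
\]
Let $K$ be the largest integer with $q^{K+1}w_1\ge R$, so that $K\le L/\tau$. Below, $\kappa$ is larger than a threshold that may depend on $a$, while \emph{the constants $C$ do not depend on $a$}. Summing an arithmetic progression gives
\begin{equation}
\label{Pi}
\ln\Pi(w_0)=\frac{\sigma}{2\tau}(L-\alpha\ln L)^2+O(L),\qquad
\Pi(w_1)\le\kappa^{-\sigma a/2}\,\Pi(w_0).
\end{equation}

\emph{Step 1: decomposition of $F_k$ for $k\le K$.} Write $F_k=\pi_k+\widetilde F_k$, where $\pi_k(w)=\sum_dc_{k,d}w^d$ is the polynomial part. Its degree is at most $n(k+1)$. The poles of $F_k$ are among the points $w_*=q^{-i}/\lambda$, where $0\le i\le k$ and $\lambda$ is a nonzero eigenvalue of $A$. They all satisfy $|w_*|\le w_1/2$. On the circle $|z|=w_0$, Lemma~\ref{lem:slope} gives $\|F_k(z)\|\le\kappa^C\Pi(w_0)$. By Cauchy's formula and $\|J^d\|_0\le(d!)^{-\alpha}\le\kappa^\alpha L^{-\alpha d}$,
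\begin{equation}
\label{poly}
\sum_d\|c_{k,d}\|w_0^d\le\kappa^C\Pi(w_0),\qquad\|\pi_k(\kappa J)\|_0\le\kappa^C\Pi(w_0).
\end{equation}

To estimate $\widetilde F_k$, use \eqref{pf} with the circles $|z/w_*-1|=\kappa^{-1/\alpha}$. They are disjoint for large $\kappa$, because the set of all points $q^i/\lambda$, $i\in\mathbb Z$, is discrete in $\mathbb C\setminus\{0\}$ and invariant under multiplication by $q$. We claim that on these circles
\[
\|F_k(z)\|\le\kappa^C\,\Pi(z).
\]
Indeed, the factors of $F_k(z)$ in \eqref{gpF} have the arguments $q^jz$, $0\le j\le k$. The product of the factors with $j\ge1$ and $|q^jz|\ge R/q$ is at most $\kappa^C\Pi(z)$, by Lemma~\ref{lem:slope}. If $|z|\ge R/q$, the factor with $j=0$ is at most $\kappa^C$. Consider a remaining factor, for which $|q^jz|<R/q$. It is $O(\kappa^{n/\alpha})$ if $q^jw_*$ is the reciprocal of an eigenvalue, which happens for at most $n$ values of $j$. Otherwise it is $O(1)$, by discreteness. Since $k\le L/\tau$, the claim follows.

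On the circle around $q^{-i}/\lambda$ one has $\nu(\kappa/z)\le\nu(\lambda)(q^i\kappa)^{1/\alpha}+C$, because $\nu$ is homogeneous and locally Lipschitz. Hence \eqref{pf} and Lemma~\ref{lem:est}(b) give
\begin{equation}
\label{rem}
\|\widetilde F_k(\kappa J)\|_{[0,T]}\le\kappa^C\sum_{i=0}^k\Pi(Rq^{-i})\exp\bigl(q^{i/\alpha}\Omega\,\ell(T)\bigr),
\qquad\|\widetilde F_k(w_0)\|\le\kappa^C\Pi(w_1).
\end{equation}
Note that $Rq^{-i}\le w_1$ in this sum.

\emph{Step 2: upper bounds.} Take $a=0$. For $k>K$ one has $F_k(w)=p_{k-K}(q^{K+1}w)F_K(w)$ and $q^{K+1}\kappa\le CL^\alpha$. By Lemma~\ref{lem:est}(c),
\[
\|F_k(\kappa J)\|_{[0,T]}\le2^{K-k}\kappa^C\|F_K(\kappa J)\|_{[0,T]} .
\]
If $\nu_A=0$, then \eqref{poly} and \eqref{rem} give $\sum_k\|F_k(\kappa J)\|_0\le\kappa^C\Pi(w_0)$. By \eqref{rep} and \eqref{Pi}, this is the upper bound in (b).

If $\nu_A>0$ and $T\ge1$, then the polynomial part and the terms of \eqref{rem} with $i\ge1$ are at most $\exp(CL^2+q^{1/\alpha}\Omega\ell(T))\le e^{\Omega\ell(T)}$. Hence
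\begin{equation}
\label{upA}
\sum_{k\ge0}\|F_k(\kappa J)\|_{[0,T]}\le\kappa^Ce^{\Omega\ell(T)},\qquad1\le T\le\infty .
\end{equation}
Since $\ell(\infty)=\alpha$, this is the upper bound in (a).

\emph{Step 3: lower bound in (a).} Take $h=0$ and a unit eigenvector $v$ of $A$ whose eigenvalue satisfies $\nu(\lambda)=\nu_A$. Let $D>0$ be a constant, and define $T$ by $\alpha\Omega e^{-T/\alpha}=DL$. For large $\kappa$ one has $1+\tau\le T\le L$, and
\[
\Omega\ell(T)=\alpha\Omega-DL,\qquad\Omega\ell(T-\tau)=\alpha\Omega-e^{\tau/\alpha}DL .
\]
Evaluate \eqref{free} at $t=T$, with $A$ replaced by $\lambda$. By Lemma~\ref{lem:ML}, the first term in the bracket has modulus at least $ce^{\Omega\ell(T)}$. The integral is at most
\[
Ce^{\Omega\ell(T)}\int_0^Te^{\beta u-\Omega\ell(u)}\dd u\le Ce^{\Omega\ell(T)}\bigl(\Omega^{-1}+\kappa^\beta e^{-\Omega\ell(1)}\bigr)=o\bigl(e^{\Omega\ell(T)}\bigr).
\]
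Thus $\|y_0\|_{[0,T]}\ge c\kappa^{-\beta-D}e^{\alpha\Omega}$, with $c$ independent of $D$. All other terms of \eqref{rep} are delayed by at least $\tau$. So \eqref{upA} gives
\[
\|y-y_0\|_{[0,T]}\le\kappa^Ce^{\Omega\ell(T-\tau)}=\kappa^{C-De^{\tau/\alpha}}e^{\alpha\Omega}.
\]
Choosing $D$ with $D(e^{\tau/\alpha}-1)>C+\beta$, we obtain $M(\kappa)\ge c\kappa^{-\beta-D}e^{\alpha\Omega}$.

\emph{Step 4: lower bound in (b).} If $\sigma=0$, it is enough that $M\ge1$. Let $\sigma>0$ and $\nu_A=0$. We apply Lemma~\ref{lem:cancel} to
\[
\psi_k(w)=\kappa w\,\pi_k(\kappa w)B,\qquad0\le k\le K .
\]
The degrees are at most $\Lambda L$, with $\Lambda$ independent of $a$, and $\mathcal B\le\kappa^C\Pi(w_0)$ by \eqref{poly}. For $v=0$, the solution on $[0,(K+1)\tau]$ is
$\mathcal Th+\sum_{k\le K}S^k\widetilde F_k(\kappa J)\kappa JBh$. Hence, by \eqref{rem},
\begin{equation}
\label{Nup}
\mathcal N\le2M(\kappa)+\kappa^C\Pi(w_1).
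\end{equation}
Next, $\Pi(w_0)=\Pi_{K+1}(w_0)\Pi(q^{K+1}w_0)$. The last factor is at most $\kappa$, because $q^{K+1}w_0\le Rq^{-a-1}$. Since $p_{K+1}(w_0)=w_0F_K(w_0)B$, Lemma~\ref{lem:slope} and \eqref{rem} give
\[
|\psi_K|_L\ge\|\psi_K(L^{-\alpha})\|\ge\|p_{K+1}(w_0)\|-\kappa^C\Pi(w_1)\ge\kappa^{-C}\Pi(w_0)-\kappa^C\Pi(w_1).
\]
By \eqref{Pi}, for large $a$ we have $|\psi_K|_L\ge\kappa^{-C}\Pi(w_0)$. Lemma~\ref{lem:cancel} then yields $\mathcal N\ge\kappa^{-C}\Pi(w_0)$, with $C$ independent of $a$. Increasing $a$ once more, we make the last term of \eqref{Nup} smaller than $\mathcal N/2$. Therefore $M(\kappa)\ge\kappa^{-C}\Pi(w_0)$, and \eqref{Pi} completes the proof.
\end{proof}

\section{Illustrative Examples}
\label{sec:4}

We begin with the linear parts of the two systems studied in \cite{ZT}.

\begin{example}
Let $\alpha=0.3$, $\rho=0.8$, $\tau=0.2$ and
\[
A=\begin{pmatrix}-2&0\\0&-2\end{pmatrix},\qquad B=\begin{pmatrix}3&-4\\0&0\end{pmatrix}.
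\]
Here $G_0^k=(3/2)^{k-1}G_0$ for $k\ge1$. Theorem~\ref{thm:1} gives $M(\kappa)\asymp\kappa^\gamma$ with $\gamma=\ln(3/2)/0.16\approx2.53$, on the whole half-line. On any fixed interval, the Mittag-Leffler bound of \cite{ZT} grows like $\exp(c\kappa^{10/3})$.

Now let $\alpha=\rho=0.5$, $\tau=0.2$ and
\[
A=\begin{pmatrix}0&0.2\\-0.15&0\end{pmatrix},\qquad B=\begin{pmatrix}-0.1&0\\0&-0.09\end{pmatrix},
\qquad\text{so that}\quad A^{-1}B=\begin{pmatrix}0&0.6\\-0.5&0\end{pmatrix}.
\]
The eigenvalues $\pm i\sqrt{0.03}$ of $A$ lie outside $\overline\Sigma$, and $A^{-1}B$ has spectral radius $\sqrt{0.3}$. One bound therefore holds for all horizons and all gains. By Corollary~\ref{cor:1}, this remains true under nonlinear terms with a sufficiently small Lipschitz constant.
\end{example}

In the next two examples we compare \eqref{sys} with the frozen systems, in which $\kappa e^{-\rho t}$ is replaced by a constant $\kappa_0$. Their characteristic function is $\det\bigl((s+\rho)^\alpha I-\kappa_0(A+e^{-s\tau}B)\bigr)$.

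\begin{example}
Let
\[
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=bI,\qquad b>0 .
\]
Then $G_0$ is $b$ times a rotation. By Theorem~\ref{thm:1}, the system is gain independently finite time stable exactly when $b\le1$.

Suppose that $\cos(\alpha\pi/2)<b\le1$. The characteristic roots of the frozen system include the solutions of $(s+\rho)^\alpha/\kappa_0=i+be^{-s\tau}$. Put $\mu=\sin(\alpha\pi/2)e^{i\alpha\pi/2}$, so that $|\mu-i|=\cos(\alpha\pi/2)$. Write $s=i\zeta+z$, where $\zeta$ is a multiple of $2\pi/\tau$ nearest to $(\kappa_0|\mu|)^{1/\alpha}$. As $\kappa_0\to\infty$, the equation tends, locally uniformly in $z$, to $be^{-z\tau}=\mu-i$. By Hurwitz's theorem, there are roots with
\[
\RE s\longrightarrow\frac1\tau\ln\frac{b}{\cos(\alpha\pi/2)}>0 .
\]
Thus, during a time $\rho^{-1}\ln\kappa-O(1)$, the frozen systems are exponentially unstable with a rate bounded away from zero. Nevertheless, the overshoot is bounded independently of $\kappa$.
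\end{example}

\begin{example}
Let
\[
A=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix},
\qquad\text{so that}\quad
g(w)=\begin{pmatrix}w^2&-w^3&0\\w&-w^2&0\\0&-w&0\end{pmatrix}.
\]
The matrix $A+zB$ is nilpotent for every $z$. Hence every frozen system has the characteristic function $(s+\rho)^{3\alpha}$, exactly as for $A=B=0$, where $M\equiv1$. However, the rows of $p_k$ satisfy
\[
\mathbf e_2p_{k+1}=(1-q)q^{2k-1}w^2\,\mathbf e_2p_k,\qquad
\mathbf e_1p_k=q^{k-1}w\,\mathbf e_2p_k,\qquad
\mathbf e_3p_k=-q^{k-1}w\,\mathbf e_2p_{k-1}
\]
for $k\ge1$. So $\sigma=2$, and Theorem~\ref{thm:2} gives $\ln M(\kappa)\sim\ln^2\kappa/(\rho\tau)$.

Fractional slopes also occur. If $A=\operatorname{diag}(0,\dots,0,-1,\dots,-1)$ has $j$ zeros and $B$ is the matrix of a cyclic permutation of the $n$ coordinates, then $\sigma=j/n$. The bound on the denominator in Theorem~\ref{thm:2} is therefore attained.
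\end{example}

\section{Conclusion}
\label{sec:5}

We have characterized the linear delayed TFSs of the form \eqref{sys} that admit one finite time stability bound for all horizons and all gains, and those that keep such a bound under small Lipschitz perturbations. For every pair of matrices, we have also determined the high gain overshoot up to a power of the gain. Under (H1) and (H2), we have determined it up to a constant factor. Both results come from two exact identities that are due to the factor $e^{-\rho t}$: the relation $JS=qSJ$, and the similarity of $J$ to the Riemann--Liouville integral.

Some questions remain open. The constants implicit in our estimates are not computed. When $\nu_A=\sigma=0$ but (H1) or (H2) fails, we have shown that the overshoot is unbounded and at most polynomial, but we have not found its exponent. It would also be of interest to treat several delays, where the products $p_k$ must be replaced by sums over words.

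\end{document}
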